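\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{times}

\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\Regret}{Regret}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Viid}{V_{\mathrm{iid}}}
\newcommand{\Vobl}{V_{\mathrm{obl}}}
\newcommand{\Vad}{V_{\mathrm{ad}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Optimal Lower Bounds for Oblivious and I.I.D.\ Adversaries \\ in Learning with Expert Advice under Arbitrary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We compare i.i.d., oblivious and adaptive adversaries in learning with expert
advice under any bounded loss and any partial feedback. Suppose that the number
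of experts is superpolynomial in the numbers of rounds and actions. Then, up to
lower order terms, an i.i.d.\ adversary always forces half of the minimax
pseudo-regret against adaptive adversaries, and an oblivious adversary always
forces a $1-1/e$ fraction of it. Both constants are optimal: a single family of
games with a perfect expert attains them. They follow from non-asymptotic lower
bounds in terms of the one-round trade-off between regret and information, and
these bounds are the best possible for every shape of the trade-off.
\end{abstract}

\section{Introduction}

Consider $n$ rounds of learning with $d$ experts whose losses lie in $[0,1]$ and
are all revealed. Regret $\sqrt{(n/2)\ln d}$ is achievable even if the adversary
reacts to the algorithm. Independent coin flips force the same regret in the
limit \citep{CFHHSW97, CL06}, and \citet{OP15} turned this into a non-asymptotic
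bound. So the simplest adversary already gives the right leading constant. We
determine how much of this fact survives when the loss and the feedback are
arbitrary.

A \emph{game} consists of a set $\cA$ of $K \ge 2$ actions, a finite set $\cY$ of
outcomes, a loss $\ell:\cA\times\cY\to[0,1]$ and a signal function $\sigma$ on
$\cA\times\cY$. In round $t$ the adversary chooses advice
$X_t=(X_{t,1},\dots,X_{t,d})\in\cA^d$ and an outcome $Y_t$. The algorithm sees
$X_t$, draws an action $A_t$, and then sees only $S_t=\sigma(A_t,Y_t)$. Bandits,
feedback graphs, costly labels, apple tasting and posting a price from a finite
list are examples. The regret with respect to expert $i$ is
$$
\Regret_i=\sum_{t=1}^n \ell(A_t,Y_t)-\sum_{t=1}^n \ell(X_{t,i},Y_t) \; .
$$
An \emph{environment} is an expert $i$, fixed before the first round, together
with a strategy of the adversary. The algorithm knows neither. We treat two
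settings at once by requiring $(X_{t,i},Y_t)\in\cZ$ in every round. In the
\emph{agnostic} setting $\cZ=\cA\times\cY$. In the \emph{realizable} setting
expert $i$ is perfect, that is, $\cZ=\{(b,y) : \ell(b,y)=\min_a\ell(a,y)\}$.

An \emph{adaptive} adversary may choose $(X_t,Y_t)$ using the past actions. An
\emph{oblivious} one draws the whole sequence in advance. An \emph{i.i.d.}\ one
draws the pairs $(X_t,Y_t)$ independently from one distribution. The minimax
values of $\Exp[\Regret_i]$, usually called the pseudo-regret, over these classes
of environments satisfy $0\le\Viid\le\Vobl\le\Vad$.

All three values have a known upper bound. For a pair $(B,Y)$ with distribution
$\mu$ on $\cZ$, the regret and the information gain of an action $a$ are
$$
r_a(\mu)=\Exp[\ell(a,Y)-\ell(B,Y)] \qquad\text{and}\qquad g_a(\mu)=I(B;\sigma(a,Y)) \; ,
$$
where $I$ is mutual information in nats. We call
\begin{equation}
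\label{equation:profile}
H(\lambda)=\max_\mu \min_{a\in\cA} \left\{ r_a(\mu)-\lambda g_a(\mu) \right\} , \qquad \lambda\ge0 \; ,
\end{equation}
the \emph{profile} of the game, and we think of $\lambda$ as a price of
information. The profile is an offset form of the information ratio of
\citet{RV14}. The method of \citet{LS20} and \citet{LG21} gives (see
Appendix~\ref{section:upper-bounds})
\begin{equation}
\label{equation:upper-bound}
\Vad\le U := \inf_{\lambda>0} \left\{ \lambda\ln d+nH(\lambda) \right\} \; .
\end{equation}

Our main result is that for every game, in both settings, and with
$\delta=\ln(n^3K)/\ln d$,
\begin{equation}
\label{equation:main}
\Viid\ge\frac12 (1-\delta)\Vad-1
\qquad\text{and}\qquad
\Vobl\ge\left(1-\frac1e\right)(1-\delta)\Vad-1 \; .
\end{equation}
In the realizable setting neither constant can be increased. In the agnostic
setting we show that neither constant can be raised above $0.94$, but we do not
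determine the best ones.

Sections~\ref{section:planted}--\ref{section:oblivious} contain the lower bounds.
Roughly, an i.i.d.\ adversary forces regret $\min\{\lambda\ln d, nH(\lambda)\}$
for any $\lambda$, and an oblivious adversary forces regret $\lambda\ln d$ as long
as $\int_0^\lambda dx/H(x)\le n/\ln d$. In section~\ref{section:guessing} we
construct games with any prescribed decreasing step function as their rescaled
profile, and we compute all three minimax values of these games. The values show
that the lower bounds cannot be improved. Section~\ref{section:price}
derives~\eqref{equation:main} and the optimality of its constants.

Earlier converses to~\eqref{equation:upper-bound} concern a fixed set of actions
and lose more than a constant. \citet{Lattimore22} determines the minimax regret up
to subpolynomial factors. \citet{FRSS22} give a lower bound in terms of a localized
relative of $H$, for observed losses and under a tail condition on the algorithm;
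it has no counterpart of the term $\ln d$. For bandits with expert advice,
\citet{CIM25} prove the tight bound $\Omega(\sqrt{nK\ln(d/K)})$ with an adaptive
adversary and conjecture that an oblivious one suffices. For $d\ge n^6K^2$ this
follows from~\eqref{equation:main}, which transfers any such bound, for any game,
even to i.i.d.\ adversaries. In contrast, \citet{FHMM24} show that for mistake
bounds of fixed pattern classes under bandit feedback, the advantage of adaptive
adversaries can grow with the number of labels.

\section{Planted Expert}
\label{section:planted}

Our lower bounds hide one good expert among experts that give random advice, as in
\citet{Ito24}. A non-adaptive adversary cannot tell when the good expert has been
found. We therefore first make sure that finding it never leads to negative regret.

Note that $H$ is non-increasing and that $0\le H\le1$. Non-negativity follows by
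taking $\mu$ to be a point mass at a pair $(b,y)$ with $b$ optimal for $y$. The
maximum in~\eqref{equation:profile} is attained by compactness.

\begin{lemma}[Best Responses]
\label{lemma:best-response}
For every $\lambda\ge0$ there is a maximizer $\mu^\lambda$
in~\eqref{equation:profile} under which
$\Exp[\ell(a,Y)-\ell(b,Y) \mid B=b]\ge0$ for all $a\in\cA$ and all $b$ of positive
probability.
\end{lemma}
\begin{proof}
In the realizable setting every $\mu$ has this property. In the agnostic setting,
take any maximizer and replace each value $b$ of $B$ by a best response to the
conditional distribution of $Y$ given $B=b$. No $r_a$ decreases, and by data
processing no $g_a$ increases. If several values are replaced by the same action,
that action is also a best response to the mixture of their conditional
distributions.
\end{proof}

Fix prices $\lambda_1,\dots,\lambda_n\ge0$. Write $\mu_t=\mu^{\lambda_t}$ and let
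$\pi_t$ be the marginal distribution of $B$ under $\mu_t$. The \emph{planted
environment} with these prices is the following. An expert $J$ is drawn uniformly
from $\{1,\dots,d\}$. In round $t$ the entries $X_{t,1},\dots,X_{t,d}$ are drawn
independently from $\pi_t$, and $Y_t$ is drawn from $\mu_t(\cdot\mid B=B_t)$, where
$B_t=X_{t,J}$. Given $J$, the rounds are independent. Hence a lower bound on
$\Exp[\Regret_J]$ that holds for all algorithms is a lower bound on $\Vobl$. If all
prices are equal, it is also a lower bound on $\Viid$.

The next lemma is the main tool. Informally, $p_t$ is the probability that the
algorithm has not found $J$ before round $t$, and $G_t$ is the information that it
has bought in the first $t$ rounds. Truncating at a level of the log-likelihood
ratio, as the proof does, is a standard device in information theory \citep{HV93}.

\begin{lemma}[Cost of Finding the Planted Expert]
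\label{lemma:planted}
Suppose that $h=\ln\frac{d}{n^3K}\ge0$. For any prices and any algorithm there are
numbers $1=p_1\ge p_2\ge\dots\ge p_{n+1}\ge0$ and $G_0=0,G_1,\dots,G_n$ such that
\begin{align}
G_t & \ge h(1-p_{t+1}) \qquad \text{for $0\le t\le n$} \; , \label{equation:information} \\
\Exp[\Regret_J] & \ge \sum_{t=1}^n \Big( p_tH(\lambda_t)+\lambda_t(G_t-G_{t-1}) \Big)-1 \; . \label{equation:regret}
\end{align}
\end{lemma}
\begin{proof}
Let $F_t=(X_{t'},A_{t'},S_{t'})_{t'\le t}$ be everything the algorithm has seen in
$t$ rounds. We describe the algorithm by the conditional distributions of $A_t$
given $(F_{t-1},X_t)$. Let $\mu_t(s\mid a)$ be the probability of $\sigma(a,Y)=s$
under $\mu_t$, and let $\mu_t(s\mid a,b)$ be the same probability given $B=b$.
Define
$$
L_t=\sum_{t'=1}^t \ln\frac{\mu_{t'}(S_{t'}\mid A_{t'},B_{t'})}{\mu_{t'}(S_{t'}\mid A_{t'})}
\qquad\text{and}\qquad
\tau=\min\{t\le n : L_t>h+1\} \; ,
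$$
with $\tau=\infty$ if there is no such $t$. Then $\tau$ is a stopping time for the
transcript $T_t=(A_{t'},B_{t'},S_{t'})_{t'\le t}$.

Let $P$ be the distribution of the stopped transcript $T_{\tau\wedge n}$. Under
$P$, given $T_{t-1}$, the variable $B_t$ has distribution $\pi_t$. Given also $A_t$
and $B_t$, the signal has distribution $\mu_t(\cdot\mid A_t,B_t)$. We define a
second distribution $Q$ of stopped transcripts by making $A_t$ and $B_t$
conditionally independent. That is, while $t\le\tau\wedge n$, we draw $A_t$ from
its conditional distribution under $P$ given $T_{t-1}$, we draw $B_t$ from $\pi_t$
independently, and we draw $S_t$ from $\mu_t(\cdot\mid A_t,B_t)$. After a
transcript of $P$-probability zero, $A_t$ is an arbitrary fixed action.

We first show that $P$ is close to $Q$. By the chain rule, the Kullback-Leibler
divergence is
$$
D(P\|Q)=\sum_{t=1}^n D_t \; , \qquad
D_t=\sum_{\xi \,:\, \tau\ge t} \Pr[T_{t-1}=\xi] \cdot I(A_t;B_t\mid T_{t-1}=\xi) \; .
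$$
The transcript $T_{t-1}$ is a function of $(J,F_{t-1})$, and $B_t$ is independent
of $(J,F_{t-1})$. Conditioning on this pair can therefore only increase the mutual
information. Given $J=i$ and $F_{t-1}=\phi$, the distribution of $(X_t,A_t)$ does
not depend on $i$. Consequently,
\begin{equation}
\label{equation:one-round-divergence}
D_t\le\frac1d\sum_{(i,\phi) \,:\, \tau\ge t} \Pr[F_{t-1}=\phi\mid J=i] \cdot \kappa_i(\phi) \; ,
\qquad \kappa_i(\phi)=I(A_t;X_{t,i}\mid F_{t-1}=\phi) \; .
\end{equation}
The entries of $X_t$ are independent, so
\begin{equation}
\label{equation:shared-information}
\sum_{i=1}^d\kappa_i(\phi)\le I(A_t;X_t\mid F_{t-1}=\phi)\le\ln K \; .
\end{equation}
Let $P_0(\phi)$ be the probability of $F_{t-1}=\phi$ when every outcome is drawn
from its marginal distribution, independently of the advice. The two processes
differ only in the factors for the signals. Hence, for every pair $(i,\phi)$ of
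positive probability with $\tau\ge t$,
$$
\Pr[F_{t-1}=\phi\mid J=i]=e^{L_{t-1}}P_0(\phi)\le e^{h+1}P_0(\phi) \; .
$$
Together with~\eqref{equation:one-round-divergence}
and~\eqref{equation:shared-information} this gives
$$
D_t\le\frac{e^{h+1}\ln K}{d}=\frac{e\ln K}{n^3K}\le\frac1{n^3} \; .
$$
So $D(P\|Q)\le n^{-2}$. By Pinsker's inequality, the total variation distance
between $P$ and $Q$ is at most $1/n$.

We set $p_t=Q[\tau\ge t]$ and $G_t=\Exp_Q[L_{t\wedge\tau}]$. Under $Q$ the process
$e^{-L_{t\wedge\tau}}$ is a supermartingale that starts at $1$. The function
$x-1+e^{-x}$ is non-negative, and it exceeds $h$ for $x>h+1$. Therefore
$$
G_t\ge\Exp_Q\left[L_{t\wedge\tau}-1+e^{-L_{t\wedge\tau}}\right]\ge h \cdot Q[\tau\le t] \; ,
$$
which is~\eqref{equation:information}.

Finally, let $\Delta_t(a,b)=\Exp_{\mu_t}[\ell(a,Y)-\ell(b,Y)\mid B=b]$. By
Lemma~\ref{lemma:best-response}, it lies in $[0,1]$. Since $Y_t$ and $A_t$ are
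independent given $B_t$, we have
$\Exp[\Regret_J]=\Exp[\sum_{t=1}^n\Delta_t(A_t,B_t)]$. Thus
\begin{align*}
\Exp[\Regret_J]
& \ge \Exp_P\left[\sum_{t\le\tau\wedge n}\Delta_t(A_t,B_t)\right] && \text{(since $\Delta_t\ge0$)} \\
& \ge \Exp_Q\left[\sum_{t\le\tau\wedge n}\Delta_t(A_t,B_t)\right]-1 && \text{(the sum lies in $[0,n]$)} \\
& = \sum_{t=1}^n\Exp_Q\big[\one\{\tau\ge t\} \, r_{A_t}(\mu_t)\big]-1 && \text{(by the definition of $Q$)} \\
& \ge \sum_{t=1}^n\Exp_Q\big[\one\{\tau\ge t\} \, (H(\lambda_t)+\lambda_tg_{A_t}(\mu_t))\big]-1 && \text{($\mu_t$ is a maximizer)} \; .
\end{align*}
The definition of $Q$ also gives
$\Exp_Q[\one\{\tau\ge t\} \, g_{A_t}(\mu_t)]=G_t-G_{t-1}$,
and~\eqref{equation:regret} follows.
\end{proof}

\section{I.I.D.\ Adversaries}
\label{section:iid}

At a constant price, the algorithm either pays $H(\lambda)$ in every round or buys
$h$ nats of information.

\begin{theorem}[Lower Bound for I.I.D.\ Adversaries]
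\label{theorem:iid}
Suppose that $h=\ln\frac{d}{n^3K}\ge0$ and let $\lambda\ge0$. In the planted
environment with constant price $\lambda$, every algorithm satisfies
$$
\Exp[\Regret_J]\ge\min\{nH(\lambda), \lambda h\}-1 \; .
$$
In particular, the right hand side is a lower bound on $\Viid$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:planted},
$$
\Exp[\Regret_J]+1\ge H(\lambda)\sum_{t=1}^np_t+\lambda G_n\ge p_{n+1} \cdot nH(\lambda)+(1-p_{n+1}) \cdot \lambda h \; ,
$$
and an average of two numbers is at least their minimum.
\end{proof}

For irregular profiles it can be better to run two planted environments side by
side. The following bound is not needed for~\eqref{equation:main}, but it is the
one that turns out to be optimal for every profile.

\begin{corollary}[Two Prices]
\label{corollary:two-prices}
Let $\lambda_1,\lambda_2>0$ be prices at which $H$ is positive. If $v_1,v_2\ge0$
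satisfy
$$
\frac{v_1}{H(\lambda_1)}+\frac{v_2}{H(\lambda_2)}\le n
\qquad\text{and}\qquad
\frac{v_1}{\lambda_1}+\frac{v_2}{\lambda_2}\le\ln d-2\ln(2n^3K) \; ,
$$
then $\Viid\ge v_1+v_2-\sqrt{v_1+v_2}-2$.
\end{corollary}
\begin{proof}
For $l=1,2$ let $d_l=\lceil n^3Ke^{v_l/\lambda_l}\rceil$, so that $d_1d_2\le d$.
Take two independent planted environments, the $l$-th with $d_l$ experts, constant
price $\lambda_l$ and planted expert $J_l$. Each round is independently assigned to
one of them, to the $l$-th with a fixed probability that is at least
$q_l=v_l/(nH(\lambda_l))$. In such a round, expert $(i_1,i_2)$ repeats the advice
of $i_l$. Any surplus experts repeat the advice of $(1,1)$. Given $(J_1,J_2)$, this
environment is i.i.d.

Let $N_l$ be the number of rounds assigned to environment $l$. Condition on the
assignment and on the whole of the other environment. The algorithm then becomes an
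algorithm for environment $l$ with $N_l\le n$ rounds. By
Theorem~\ref{theorem:iid}, its expected regret with respect to $(J_1,J_2)$ in these
rounds is at least $\min\{N_lH(\lambda_l),v_l\}-1$.

The variable $N_l$ stochastically dominates a Binomial variable $N$ with parameters
$n$ and $q_l$. The variable $NH(\lambda_l)$ has mean $v_l$ and variance at most
$v_l$. So $\Exp[\min\{NH(\lambda_l),v_l\}]\ge v_l-\frac12\sqrt{v_l}$. Summing over
$l$ gives the claim.
\end{proof}

\section{Oblivious Adversaries}
\label{section:oblivious}

An oblivious adversary can start with a high price and lower it over time. We
choose the rate so that what the algorithm saves by waiting for one more round
equals the regret that it suffers in that round.

\begin{theorem}[Lower Bound for Oblivious Adversaries]
\label{theorem:oblivious}
Suppose that $h=\ln\frac{d}{n^3K}>0$. For every $\lambda\ge0$,
$$
\int_0^\lambda\frac{dx}{H(x)}\le\frac nh
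\qquad\text{implies}\qquad
\Vobl\ge\lambda h-1 \; .
$$
\end{theorem}
\begin{proof}
Define the prices backwards by $\lambda_n=0$ and
$$
\lambda_{t-1}=\lambda_t+\frac{H(\lambda_t)}{h} \qquad\text{for $t=n,n-1,\dots,1$} \; .
$$
We apply Lemma~\ref{lemma:planted} to $\lambda_1,\dots,\lambda_n$. The recursion
and summation by parts, with $G_0=0$ and $\lambda_n=0$, give
$$
\sum_{t=1}^np_tH(\lambda_t)=\sum_{t=0}^{n-1}(\lambda_t-\lambda_{t+1})hp_{t+1}
\qquad\text{and}\qquad
\sum_{t=1}^n\lambda_t(G_t-G_{t-1})=\sum_{t=0}^{n-1}(\lambda_t-\lambda_{t+1})G_t \; .
$$
The differences $\lambda_t-\lambda_{t+1}$ are non-negative. So,
by~\eqref{equation:regret} and~\eqref{equation:information},
$$
\Exp[\Regret_J]+1\ge\sum_{t=0}^{n-1}(\lambda_t-\lambda_{t+1})(hp_{t+1}+G_t)\ge\lambda_0h \; .
$$

It remains to check that $\lambda_0\ge\lambda$. Suppose that $\lambda_0<\lambda$.
The integral in the assumption is finite and $H$ is non-increasing, so $H$ is
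positive on $[0,\lambda)$. Then
$$
\int_0^\lambda\frac{dx}{H(x)}
>\sum_{t=1}^n\int_{\lambda_t}^{\lambda_{t-1}}\frac{dx}{H(x)}
\ge\sum_{t=1}^n\frac{\lambda_{t-1}-\lambda_t}{H(\lambda_t)}=\frac nh \; ,
$$
which contradicts the assumption.
\end{proof}

\section{Guessing Games}
\label{section:guessing}

We now construct games on which the bounds of the last two sections are attained.
Throughout this section the setting is realizable. Fix numbers
$$
0=c_0<c_1<\dots<c_k\le1 \qquad\text{and}\qquad f_1\ge f_2\ge\dots\ge f_k>f_{k+1}=0 \; .
$$
Let $f$ be the step function that equals $f_j$ on $(c_{j-1},c_j]$ and vanishes on
$(c_k,\infty)$.

For an integer $m\ge f_1$ the \emph{guessing game} is defined as follows. An
outcome is a pair $(j,z)$ of a type $j\in\{1,\dots,k\}$ and a label $z\in\{0,1\}$.
An action specifies, for each type, a guess of the label and whether the guess is
\emph{open} or \emph{sealed}. Only the entry for the actual type counts.
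\begin{itemize}
\item A correct guess has loss $0$.
\item A wrong open guess has loss $c_j$. After any open guess the signal is $(j,z)$.
\item A wrong sealed guess has loss $f_j/m$. After any sealed guess the signal is $j$.
\end{itemize}
There are $K=4^k$ actions. Since an action contains a reply to every type, we may
describe algorithms as if the type were announced first. Realizability means that
expert $i$ always guesses correctly, so the regret equals the loss of the
algorithm. We play the game with
$$
n=m^2 \qquad\text{and}\qquad d=2^m \; ,
$$
and we let $m\to\infty$ with $f$ fixed. Note that $\ln(n^3K)/\ln d\to0$.

\begin{lemma}[Profile of the Guessing Game]
\label{lemma:profile}
For every $\theta>0$,
$$
f\left(\theta+\frac{f_1}{m}\right)\le 2m \cdot H\left(\frac{\theta}{2\ln2}\right)\le f(\theta) \; .
$$
\end{lemma}
\begin{proof}
Let $\lambda=\theta/(2\ln2)$. For the lower bound we may assume that
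$\theta+f_1/m\in(c_{j-1},c_j]$ for some $j$. Let the type be $j$, let $z$ be
uniform, and let $B$ be the action that makes the sealed guess $z$ for all types.
Sealed guesses have $r_a=f_j/(2m)$ and $g_a=0$. Open guesses have
$r_a-\lambda g_a=(c_j-\theta)/2\ge f_j/(2m)$.

For the upper bound take any $\mu$. Given type $j$, let $q_j\le1/2$ be the
probability of the less likely label. Let $a$ guess the more likely label, openly
if and only if $c_j\le\theta$. The signal contains the type, so $g_a$ is at least
the conditional mutual information given the type. The label is determined by $B$
and the type. Hence an open type contributes the entropy of the label, which is at
least $2q_j\ln2$. So $r_a-\lambda g_a$ is at most an average of the numbers
$(c_j-\theta)q_j\le0$ for the open types and $f_jq_j/m\le f(\theta)/(2m)$ for the
sealed types.
\end{proof}

Our algorithms use the classical randomized halving rule; see \citet{CFHHSW97}. The
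rule keeps the set $C$ of experts that were right in all rounds with an open guess.
Let $\pi_z$ be the fraction of $C$ that guesses $z$ in the current round. Since
$\pi_0\pi_1\le1/4$, we can fix $e_0,e_1\ge0$, as functions of $(\pi_0,\pi_1)$, with
$e_0+e_1=1$ and $e_z\le\frac12\log_2(1/\pi_z)$. The rule guesses $1-z$ with
probability $e_z$. In an open round, its probability of a mistake is at most half
the decrease of $\log_2|C|$. The set $C$ never becomes empty. Therefore
\begin{equation}
\label{equation:halving}
\Exp[\text{number of wrong open guesses}]\le\frac m2 \; .
\end{equation}

\begin{theorem}[Minimax Regret of the Guessing Game]
\label{theorem:guessing}
As $m\to\infty$,
\begin{align*}
\frac{2}{m}\Vad & \to u := \min_{1\le j\le k+1} \left\{ c_{j-1}+f_j \right\} \; , \\
\frac{2}{m}\Vobl & \to w := \max\left\{\theta\in[0,c_k] ~:~ \int_0^\theta\frac{dx}{f(x)}\le1\right\} \; , \\
\frac{2}{m}\Viid & \to v := \max\left\{\sum_{j=1}^kv_j ~:~ v_j\ge0, ~~ \sum_{j=1}^k\frac{v_j}{c_j}\le1, ~~ \sum_{j=1}^k\frac{v_j}{f_j}\le1\right\} \; .
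\end{align*}
For $\Vobl$ and $\Viid$, these limits are the lower bounds given by
Theorem~\ref{theorem:oblivious} and Corollary~\ref{corollary:two-prices}.
\end{theorem}

The algorithms in the proof hide a random threshold from the adversary. This idea
comes from the ski rental problem, where it also produces the constant $e/(e-1)$
\citep{KMMO94}. The adaptive adversary repeats its advice until the algorithm
observes something, as in \citet{CIM25}, and it balances two quantities in the
manner of \citet{Blackwell56}.

\begin{proof}
For $\Theta\in\{0,1,\dots,k\}$, the \emph{algorithm with threshold $\Theta$}
guesses openly by the halving rule on types $j\le\Theta$. On the other types it
makes a sealed guess by flipping a fair coin. By~\eqref{equation:halving}, the open
guesses cost at most $c_\Theta m/2$ in expectation. A coin flip on type $j$ costs
$f_j/(2m)$ in expectation.

\medskip\noindent\emph{Adaptive adversaries.}
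The algorithm with threshold $j-1$ has regret at most $(c_{j-1}+f_j)m/2$. This
proves $\Vad\le um/2$.

For the lower bound, identify the experts with $\{0,1\}^m$ and draw the perfect
expert $J$ uniformly. Let $N_1$ and $N_2$ be the numbers of open and sealed guesses
made so far. While $N_1<m$, every expert guesses its bit number $N_1+1$, and the
label is that bit of $J$. Afterwards all labels and all guesses of the experts are
$0$. The types will depend only on $N_1$ and $N_2$. So, while $N_1<m$, the current
label is uniform given everything the algorithm has seen, and every guess is wrong
with probability $1/2$.

Let $\eta=m^{-1/2}$, $x=(N_1/m, N_2/m^2)$ and
$$
\Psi(x)=\eta\ln\left(e^{x_1/\eta}+e^{x_2/\eta}\right) \; .
$$
The two partial derivatives of $\Psi$ are positive and sum to one. The second
derivative in either coordinate is at most $1/(4\eta)$. The adversary computes
$\theta=u \cdot \partial_1\Psi(x)$ and chooses the type $j$ with
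$\theta\in(c_{j-1},c_j]$. This type exists because $0<u\le c_k$. Then
$$
c_j\ge u \cdot \partial_1\Psi(x) \qquad\text{and}\qquad f_j\ge u-c_{j-1}\ge u \cdot \partial_2\Psi(x) \; .
$$
An open guess increases $x_1$ by $1/m$ and a sealed guess increases $x_2$ by
$1/m^2$. Let $x'$ be the new value of $x$. In both cases the conditional expected
loss of the round is at least
$$
\frac{um}{2}\langle\nabla\Psi(x),x'-x\rangle
\ge\frac{um}{2}\left(\Psi(x')-\Psi(x)-\frac{\|x'-x\|^2}{8\eta}\right) \; .
$$
We sum this until $N_1=m$ or the game ends. The squared steps sum to at most $2/m$.
Initially $\Psi=\eta\ln2$, and at the end $\Psi\ge\max\{x_1,x_2\}\ge1-1/m$. Hence
$$
\Vad\ge\frac{um}{2}\left(1-\frac1m-\eta\ln2-\frac1{4m\eta}\right)\ge\frac{um}{2}\left(1-\frac2{\sqrt m}\right) \; .
$$

\medskip\noindent\emph{Oblivious adversaries.}
For a parameter $\beta\ge0$, draw the threshold before the first round so that
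\begin{equation}
\label{equation:threshold}
\Pr[\Theta<j]=\min\left\{1,\frac{\beta}{f_j}\right\} \qquad\text{for $1\le j\le k$} \; .
\end{equation}
This is possible since the $f_j$ are non-increasing. The types chosen by an
oblivious adversary are independent of $\Theta$. So the coin flips cost at most
$\beta/(2m)$ per round, and $\beta m/2$ in total.

Take $\beta=0$ if $w=c_k$. Otherwise $\int_0^w dx/f(x)=1$, and we take
$\beta=f(w)$. In both cases,
$$
\Exp[c_\Theta]=\sum_{j=1}^k(c_j-c_{j-1})\Pr[\Theta\ge j]
=\int_0^{c_k}\max\left\{0,1-\frac{\beta}{f(x)}\right\}dx
=\int_0^w\left(1-\frac{\beta}{f(x)}\right)dx=w-\beta \; .
$$
Adding the two costs gives $\Vobl\le wm/2$.

For the lower bound let $\epsilon=f_1/m$, which is smaller than $w$ for large $m$,
and let $\lambda=(w-\epsilon)/(2\ln2)$. By Lemma~\ref{lemma:profile},
$$
\int_0^\lambda\frac{dx}{H(x)}\le\frac{m}{\ln2}\int_\epsilon^w\frac{d\theta}{f(\theta)}\le\frac{m}{\ln2}=\frac{n}{\ln d}\le\frac nh \; .
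$$
Since $h=(1-o(1))m\ln2$, Theorem~\ref{theorem:oblivious} gives
$\Vobl\ge(w-o(1))m/2$.

\medskip\noindent\emph{I.i.d.\ adversaries.}
By linear programming duality there are $\alpha,\beta\ge0$ with $\alpha+\beta=v$
and $\alpha/c_j+\beta/f_j\ge1$ for all $j$. Draw $\Theta$
from~\eqref{equation:threshold} with this $\beta$. Then
\begin{equation}
\label{equation:dual}
c_j\Pr[\Theta\ge j]\le\alpha \qquad\text{and}\qquad f_j\Pr[\Theta<j]\le\beta \qquad\text{for $1\le j\le k$} \; .
\end{equation}
Against an i.i.d.\ adversary the algorithm can afford to learn from the cheap types
first. Let $R=\lceil m^{3/2}\rceil$ and split the first $kR$ rounds into $k$ phases
of length $R$.
\begin{itemize}
\item In a round of type $j\le\Theta$ that falls in phase $j$, the algorithm
guesses openly by the halving rule. One set $C$ is maintained through all phases.
\item In a round of type $j\le\Theta$ after the last phase, it picks a uniformly
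random round $t'$ of phase $j$. It makes a sealed guess by applying the halving
rule to the current advice and to the set $C_{t'}$ held at the start of round $t'$.
\item In all other rounds it makes a sealed guess by flipping a coin.
\end{itemize}
Let $M_j$ be the expected number of wrong open guesses in phase $j$ when
$\Theta=k$. By~\eqref{equation:halving}, $\sum_jM_j\le m/2$. The first $j$ phases
proceed identically for all $\Theta\ge j$. So, by~\eqref{equation:dual}, the open
guesses cost
$$
\sum_{j=1}^kc_j\Pr[\Theta\ge j] \, M_j\le\frac{\alpha m}{2} \; .
$$
The coin flips cost at most $kRf_1/(2m)=O(\sqrt m)$ during the phases.
By~\eqref{equation:dual}, they cost at most $\beta m/2$ afterwards.

Now fix a round $t>kR$ and a value $\Theta\ge j$. The set $C_{t'}$ depends only on
the rounds before $t'$. Given those rounds, rounds $t$ and $t'$ have the same
distribution. Averaging over $t'$, the probability that round $t$ has type $j$ and
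that the guess is wrong equals $M_j/R$. All these sealed guesses together cost at
most $n \cdot \frac{f_1}{m} \cdot \frac{m}{2R}=O(\sqrt m)$. We conclude that
$\Viid\le vm/2+O(\sqrt m)$.

For the lower bound, take an optimal vertex $(v_j)$ of the linear program. It has
at most two non-zero entries. Let $\lambda_j=(c_j-f_1/m)/(2\ln2)$.
Lemma~\ref{lemma:profile} gives $H(\lambda_j)\ge f_j/(2m)$ for large $m$. Fix
$\rho\in(0,1)$ and put $v_j'=\rho v_jm/2$. For large $m$,
$$
\sum_j\frac{v_j'}{H(\lambda_j)}\le\rho m^2\le n
\qquad\text{and}\qquad
\sum_j\frac{v_j'}{\lambda_j}\le(\rho+o(1)) \, m\ln2\le\ln d-2\ln(2n^3K) \; .
$$
Corollary~\ref{corollary:two-prices} gives $\Viid\ge(\rho v-o(1))m/2$, and we let
$\rho\to1$.
\end{proof}

By Lemma~\ref{lemma:profile}, the rescaled profile of the guessing game tends to
$f$ away from the jumps, and $f$ was an arbitrary decreasing step function. In this
sense Corollary~\ref{corollary:two-prices} and Theorem~\ref{theorem:oblivious} are
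the strongest lower bounds that can be stated in terms of the profile.

\section{Price of Adaptivity}
\label{section:price}

It remains to find the profile for which the three values are furthest apart. It is
the linear one.

\begin{theorem}[Price of Adaptivity]
\label{theorem:main}
Let $n\ge1$, $d\ge2$ and $\delta=\ln(n^3K)/\ln d$. For every game with $K$ actions,
in the agnostic and in the realizable setting, $\Vad\le U$ and
$$
\Viid\ge\frac12(1-\delta)U-1 \; , \qquad
\Vobl\ge\left(1-\frac1e\right)(1-\delta)U-1 \; .
$$
In particular, \eqref{equation:main} holds. Conversely, for every $\epsilon>0$
there is a sequence of games with a fixed number of actions, and of parameters $n$
and $d$ with $\delta\to0$, such that in the realizable setting $\Vad\to\infty$ and
$$
\Viid\le\left(\frac12+\epsilon\right)\Vad \; , \qquad
\Vobl\le\left(1-\frac1e+\epsilon\right)\Vad \; .
$$
\end{theorem}
\begin{proof}
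The bound $\Vad\le U$ is proved in Appendix~\ref{section:upper-bounds}. For the
lower bounds we may assume $\delta<1$ and $U>0$. Then $h=(1-\delta)\ln d>0$. By the
definition of $U$,
$$
nH(x)\ge U-x\ln d \qquad\text{for all $x>0$} \; .
$$
Theorem~\ref{theorem:iid} with $\lambda=U/(2\ln d)$ gives the bound on $\Viid$. For
$\lambda=(1-1/e)U/\ln d$ we have
$$
\int_0^\lambda\frac{dx}{H(x)}\le\int_0^\lambda\frac{n \, dx}{U-x\ln d}
=\frac{n}{\ln d}\ln\left(\frac{U}{U-\lambda\ln d}\right)=\frac{n}{\ln d}\le\frac nh \; ,
$$
so Theorem~\ref{theorem:oblivious} gives the bound on $\Vobl$.

For the converse let $\gamma=1+1/k$, and take the guessing games with
\begin{equation}
\label{equation:linear}
c_j=\frac jk \qquad\text{and}\qquad f_j=1-c_{j-1}=\gamma-c_j \; .
\end{equation}
Then $u=1$. Since $f(x)\le\gamma-x$ on $(0,1]$, we have
$1\ge\int_0^w\frac{dx}{\gamma-x}=\ln\frac{\gamma}{\gamma-w}$, that is,
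$w\le\gamma(1-1/e)$. Since $1/c_j+1/f_j\ge4/\gamma$, adding the two constraints of
the linear program gives $v\le\gamma/2$. Theorem~\ref{theorem:guessing} with large
$k$ finishes the proof.
\end{proof}

Other profiles give other ratios. For instance, a profile proportional to
$1/\lambda$ is what yields $\sqrt{n\ln d}$ regret in~\eqref{equation:upper-bound}.
It corresponds to $c_j=j/k$ and $f_j=1/(4c_j)$, and then $v:w:u$ tends to
$1:\sqrt2:2$ as $k\to\infty$. Note also that the algorithm for i.i.d.\ adversaries
uses only exchangeability of the rounds. So $1/2$ is the optimal constant also for
an adversary whose sequence is presented in a random order.

The games above show that adaptivity matters without a perfect expert too.

\begin{theorem}[Gap in the Agnostic Setting]
\label{theorem:agnostic}
Consider the guessing game with parameters~\eqref{equation:linear} in the agnostic
setting. If $k$ is large enough and then $m$ is large enough,
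$\Vobl\le0.94 \, \Vad$.
\end{theorem}
\begin{proof}
Realizable environments are still allowed, so $\Vad\ge(1-o(1))m/2$.

Let $H_j$ be the agnostic profile of the four-action game played on type $j$. We
claim that, once $f_j/m\le c_j$,
$$
H_j(\lambda)\le\frac{f_j}{2m}\sqrt{\frac{c_j}{\lambda}} \qquad\text{for all $\lambda>0$} \; .
$$
Given $\mu$, let $\xi$ be the probability of the less likely label minus the
probability that $B$ guesses wrongly. The sealed guess of the more likely label has
$r_a\le\xi f_j/m$. This is small enough if $\xi\le\frac12\sqrt{c_j/\lambda}$.
Otherwise consider the open guess of the same label, which has $r_a\le c_j/2$. If
$B$ were independent of the label, its error probability would be larger by at
least $\xi$. So Pinsker's inequality gives $g_a\ge2\xi^2$, and
$r_a-\lambda g_a\le0$. This proves the claim.

With probability $3/4$, our algorithm makes sealed coin flips in all rounds. With
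probability $1/4$, it runs the algorithm of Appendix~\ref{section:upper-bounds}
with $\lambda=1/(4\ln2)$, treating the game of the current type as announced. The
types are independent of this choice. By~\eqref{equation:announced} with
$\epsilon=1/n$, the regret divided by $m/2$ is at most
\begin{align*}
\frac18+\max_j \, (\gamma-c_j)\left(\frac34+\frac12\sqrt{c_j\ln2}\right)+o(1)
& \le\frac18+\frac{3\gamma}{4}+\max_{c\ge0}\left(\frac{\gamma}{2}\sqrt{c\ln2}-\frac{3c}{4}\right)+o(1) \\
& =\frac18+\frac{3\gamma}{4}+\frac{\gamma^2\ln2}{12}+o(1) \; .
\end{align*}
At $\gamma=1$ the constant on the right is less than $0.933$.
\end{proof}

Thus, for agnostic games alone, the best constant lies in $[1-1/e, \, 0.94]$ for
oblivious adversaries and in $[1/2, \, 0.94]$ for i.i.d.\ adversaries. Finding these
two numbers remains open.

\appendix

\section{Upper Bounds}
\label{section:upper-bounds}

The argument in this appendix is not new. It is exploration by optimization
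\citep{LS20, LG21}, in a form close to that of \citet{XZ23}. We include it because
we need the exact constant in both settings.

\begin{lemma}[One Round]
\label{lemma:one-round}
Let $\lambda,\epsilon>0$ and let $\pi$ be a distribution on $\cA$. Consider pairs
$(a,q)$, where $a$ is an action and, for every signal $s$, $q(\cdot\mid s)$ is a
distribution with the same support as $\pi$. There is a random pair $(a,q)$, taking
finitely many values, such that
$$
\Exp\left[\ell(a,y)-\ell(b,y)-\lambda\ln\frac{q(b\mid\sigma(a,y))}{\pi(b)}\right]\le H(\lambda)+\epsilon
\qquad\text{for all $(b,y)\in\cZ$ with $\pi(b)>0$} \; .
$$
\end{lemma}
\begin{proof}
We call the expression in brackets the payoff. Let $\mu$ be a distribution on the
pairs $(b,y)$ in question, and let $a$ minimize $r_a(\mu)-\lambda g_a(\mu)$. For
$\eta\in(0,1)$ put
$$
q(b\mid s)=(1-\eta) \, \mu(B=b\mid\sigma(a,Y)=s)+\eta \, \pi(b) \; ,
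$$
and put $q(\cdot\mid s)=\pi$ for signals of probability zero. If $\mu_B$ is the
marginal distribution of $B$, then
$$
\Exp_\mu\left[\ln\frac{q(B\mid\sigma(a,Y))}{\pi(B)}\right]\ge\ln(1-\eta)+g_a(\mu)+D(\mu_B\|\pi) \; .
$$
For small $\eta$, the expected payoff of $(a,q)$ against $\mu$ is therefore
strictly less than $H(\lambda)+\epsilon$. The same pair works in a neighborhood of
$\mu$. By compactness, finitely many pairs suffice for all $\mu$. The minimax
theorem for the resulting finite matrix game gives the lemma.
\end{proof}

The algorithm maintains a distribution $w_t$ on the experts, with $w_1$ uniform. In
round $t$ it computes $\pi(b)=\sum_{i : X_{t,i}=b}w_t(i)$, draws $(A_t,q)$ according
to Lemma~\ref{lemma:one-round}, plays $A_t$, and sets
$$
w_{t+1}(i)=w_t(i) \, \frac{q(X_{t,i}\mid S_t)}{\pi(X_{t,i})} \; .
$$
This is again a distribution with full support. The adversary chooses $(X_t,Y_t)$
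before the draw. Hence, for the expert $i$ of any adaptive environment,
$$
\Exp[\ell(A_t,Y_t)-\ell(X_{t,i},Y_t)]\le H(\lambda)+\epsilon+\lambda\Exp\left[\ln\frac{w_{t+1}(i)}{w_t(i)}\right] \; .
$$
The logarithms sum to at most $\ln d$. Letting $\epsilon\to0$
proves~\eqref{equation:upper-bound}.

The same steps apply if the game changes from round to round and is announced
before the algorithm acts. If $H^{(t)}$ is the profile of the game played in round
$t$, they give
\begin{equation}
\label{equation:announced}
\Exp[\Regret_i]\le\lambda\ln d+\Exp\left[\sum_{t=1}^nH^{(t)}(\lambda)\right]+n\epsilon \; .
\end{equation}

\end{document}
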